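# POLICY IMPROVEMENT FOR SMALL INTEREST RATES FROM ONE LINEAR DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Blackwell [2] proved that a Markov decision process with finitely many states and actions has a stationary policy that is best at every interest rate close enough to zero. Miller and Veinott [8] made this constructive. They expanded the discounted return in a Laurent series, improved policies by a lexicographic test on the coefficients, and showed that with $S$ states no coefficient of index greater than $S$ is needed. This note gives a simpler proof of their theorem, for the same finite model and with no assumption on the chain structure.

The proof uses a telescoping sum and the fact that $d+1$ vectors in a space of dimension $d$ are linearly dependent. One such dependence gives an improvement test with at most $S+1$ columns, so the finite algorithm (Theorem 2 and Corollary 1) is obtained before any Laurent series appears. The test of [8] and its truncation then follow on dividing by a polynomial (Theorem 3).

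The earlier proofs known to us take one of two routes. The first [7], [8], [10] constructs a generalized inverse of $I-P$, where $P$ is the transition matrix, expands the return in its powers, and truncates the test by a separate argument. The second treats returns as rational functions, through determinants or computation in an ordered field [4], [6], [9]. Our argument is closest to the second route, and particularly to the polynomials of Allamigeon, Gaubert, Grand-Clément and Katz [1]. However, it obtains both the algorithm and the truncation without an inverse matrix, a determinant, an ergodic theorem, or prior results on discounted problems.

**2. Preliminaries.** The states are $1,\dots,S$. In state $s$ an action $a$ from a finite nonempty set $A_s$ earns $r(s,a)$ and leads to state $s'$ with probability $p(s'\mid s,a)$. A rule $f\in F=A_1\times\cdots\times A_S$ has reward vector $r(f)$ and transition matrix $P(f)$. Put $Q(f)=P(f)-I$, and let $d(f)$ be its rank. The rows of $Q(f)$ sum to zero, so $d(f)\le S-1$.

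For a *policy* $\pi=(f_1,f_2,\dots)$ write $P^N(\pi)=P(f_1)\cdots P(f_N)$, with $P^0(\pi)=I$. The *stationary* policy $f^\infty$ always uses $f$. At interest rate $\rho>0$, with $\beta=1/(1+\rho)$, the return of $\pi$ is

$$v_\rho(\pi)=\sum_{N=0}^\infty\beta^{N+1}P^N(\pi)\,r(f_{N+1}).$$

This is $\beta$ times the return $V_\rho(\pi)$ of [8], which affects no comparison.

"For small $\rho$" will mean for all $\rho$ in some interval $(0,\rho_0)$. A policy $\pi^*$ is *optimal* if, for small $\rho$, we have $v_\rho(\pi^*)\ge v_\rho(\pi)$ for every $\pi$. For vectors, $x>0$ means $x\ge0$ and $x\ne0$.

The first lemma is the familiar identity behind Howard's method [5]; compare [12]. For $g\in F$ and $u\in R^S$, set

$$\Delta_\rho(g,u)=r(g)+Q(g)u-\rho u .$$

LEMMA 1. *For every policy $\pi$, vector $u$, and $\rho>0$,*

$$v_\rho(\pi)-u=\sum_{N=0}^\infty\beta^{N+1}P^N(\pi)\,\Delta_\rho(f_{N+1},u).$$

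PROOF. The $N$th summand equals

$$\beta^{N+1}P^N(\pi)r(f_{N+1})+\big[\beta^{N+1}P^{N+1}(\pi)u-\beta^NP^N(\pi)u\big].$$

The brackets telescope to $-u$, since $\beta^NP^N(\pi)u\to0$.

The second lemma contains all the algebra that the algorithm needs.

LEMMA 2. *Let $f\in F$ and $d=d(f)$. There are numbers $q_0,\dots,q_{d+1}$ and vectors $w_{-1},\dots,w_{d+1}$ such that $q_0=0$, the first nonzero $q_k$ exists and equals $1$, $w_{-1}=w_{d+1}=0$, and*

$$w_{k-1}=q_k\,r(f)+Q(f)w_k,\qquad k=0,\dots,d+1. \tag{1}$$

PROOF. Write $Q=Q(f)$ and $r=r(f)$. The $d+1$ vectors $Qr,\dots,Q^{d+1}r$ lie in the range of $Q$, so they satisfy a nontrivial relation $\sum_{k=1}^{d+1}q_kQ^kr=0$. Scale it so that its first nonzero coefficient is $1$. Starting from $w_{d+1}=0$, let (1) define $w_d,\dots,w_{-1}$ in turn. Then $w_{-1}=\sum_kq_kQ^kr=0$.

Fix one such choice for each $f$, and put $q(\rho)=\sum_kq_k\rho^k$ and $w(\rho)=\sum_kw_k\rho^k$. Notice that $q(\rho)>0$ for small $\rho$. For $g\in F$ define

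$$t_k(g,f)=q_k\,r(g)+Q(g)w_k-w_{k-1},\qquad k=0,\dots,d(f)+1,$$

where $q_k$ and $w_k$ belong to $f$. Let $T(g,f)$ be the matrix with these columns. Its row $s$ depends on $g$ only through $g(s)$, and (1) says that $T(f,f)=0$.

THEOREM 1. *Let $f,g\in F$. For small $\rho$ we have $v_\rho(f^\infty)=w(\rho)/q(\rho)$ and*

$$q(\rho)\,\Delta_\rho\big(g,v_\rho(f^\infty)\big)=\sum_{k=0}^{d(f)+1}\rho^k\,t_k(g,f). \tag{2}$$

PROOF. Let $u=w(\rho)/q(\rho)$. The right side of (2) is

$$q(\rho)r(g)+Q(g)w(\rho)-\rho w(\rho)=q(\rho)\Delta_\rho(g,u).$$

Taking $g=f$ gives $\Delta_\rho(f,u)=0$, so $u=v_\rho(f^\infty)$ by Lemma 1.

**3. Constructing optimal policies.** The *leading entry* of a row is its first nonzero entry, or $0$ if it has none. For a matrix $B$, write $B\succcurlyeq0$ if all leading entries are nonnegative, $B\succ0$ if in addition $B\ne0$, and $B\preccurlyeq0$ if $-B\succcurlyeq0$. A polynomial or convergent series in ascending powers of $\rho$ has, for small $\rho$, the sign of the leading entry of its row of coefficients.

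THEOREM 2. *For each $f\in F$, exactly one of the following holds.*

(a) *$T(g,f)\succ0$ for some $g\in F$. Every such $g$ satisfies $v_\rho(g^\infty)>v_\rho(f^\infty)$ for small $\rho$.*

(b) *$T(g,f)\preccurlyeq0$ for all $g\in F$. Then $f^\infty$ is optimal.*

PROOF. Suppose row $s$ of some $T(g,f)$ has a positive leading entry. Let $h$ use $g(s)$ in state $s$ and agree with $f$ elsewhere. Then $T(h,f)\succ0$, because its other rows vanish. So one of the cases occurs, and they clearly exclude each other.

Put $u=v_\rho(f^\infty)$. In case (a), (2) gives $\Delta_\rho(g,u)>0$ for small $\rho$, and then Lemma 1 gives

$$v_\rho(g^\infty)-u\ge\beta\Delta_\rho(g,u)>0 .$$

In case (b), (2) and the finiteness of $F$ show that, for small $\rho$, $\Delta_\rho(g,u)\le0$ for all $g$ at once. Lemma 1 then gives $v_\rho(\pi)\le u$ for every $\pi$.

COROLLARY 1. *Start from any $f\in F$, and replace $f$ by a $g$ with $T(g,f)\succ0$ as long as one exists. After finitely many arithmetic operations and comparisons, this procedure stops at an $f$ for which $f^\infty$ is optimal.*

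PROOF. Each replacement increases the return for small $\rho$, so no rule appears twice. Hence case (b) is reached. A step consists of finding the dependence in Lemma 2 by elimination, running (1), and computing one row of $T$ for each state and action.

This completes the constructive proof of Blackwell's theorem. We next show that the test just used makes the same decisions as that of [8].

By Theorem 1, $v_\rho(f^\infty)$ is rational in $\rho$ for small $\rho$. It is $O(1/\rho)$, because $\sum_N\beta^{N+1}=1/\rho$. Therefore, for small $\rho$, there are expansions

$$v_\rho(f^\infty)=\sum_{n=-1}^\infty\rho^ny_n(f),\qquad \Delta_\rho\big(g,v_\rho(f^\infty)\big)=\sum_{n=-1}^\infty\rho^n\psi_n(g,f). \tag{3}$$

The $y_n(f)$ can be computed by long division of $w$ by $q$. Substituting the first series into $\Delta_\rho$ gives

$$\psi_n(g,f)=\delta_n\,r(g)+Q(g)y_n(f)-y_{n-1}(f), \tag{4}$$

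where $y_{-2}=0$, $\delta_0=1$, and $\delta_n=0$ for $n\neq0$. Let $Y(f)$ and $\Psi(g,f)$ have columns $y_n(f)$ and $\psi_n(g,f)$, $n\ge-1$. Let $Y_n(f)$ and $\Psi_n(g,f)$ consist of their columns of index at most $n$.

The next theorem, with $n=S$, contains Theorems 3 and 4 of [8].

THEOREM 3. *Let $f\in F$ and $n\ge d(f)$; any $n\ge S-1$ will do.*

(a) *For each $g\in F$, corresponding rows of $T(g,f)$, $\Psi(g,f)$ and $\Psi_n(g,f)$ have the same leading entry. Thus either $\Psi$ or $\Psi_n$ may replace $T$ in Theorem 2 and Corollary 1.*

(b) *If $\Psi(g,f)\succ0$, then $Y(g)-Y(f)\succ0$. If there is no such $g$, then $Y(f)-Y(g)\succcurlyeq0$ for all $g\in F$.*

(c) *For each $g\in F$, $Y_n(f)=Y_n(g)$ if and only if $Y(f)=Y(g)$.*

(d) *$f^\infty$ is optimal if and only if $Y_n(f)-Y_n(g)\succcurlyeq0$ for all $g\in F$.*

PROOF. (a) The lowest term of $q(\rho)$ is $\rho^j$ for some $j\ge1$. If a row of $\Psi(g,f)$ vanishes, then by (2) so does that row of $T(g,f)$. Otherwise let its leading entry be $c$, at index $i$. The corresponding component of (2) then has lowest term $c\rho^{i+j}$. So $c$ also leads that row of $T(g,f)$, and $i+j\le d(f)+1$. In particular $i\le n$.

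(b) Insert (3) into the inequalities of Theorem 2.

(c) If $Y_n(f)=Y_n(g)$, then (4) gives $\Psi_n(g,f)=\Psi_n(g,g)$, which is zero because $T(g,g)=0$. By (a), $\Psi(g,f)=0$. Lemma 1 now yields $v_\rho(g^\infty)=v_\rho(f^\infty)$ for small $\rho$, that is, $Y(g)=Y(f)$. The converse is trivial.

(d) Necessity follows from (3). For sufficiency, take $g^\infty$ optimal, as Corollary 1 allows. By (3), $Y_n(g)-Y_n(f)\succcurlyeq0$ as well, so $Y_n(f)=Y_n(g)$. By (c), the two policies have the same return for small $\rho$.

REMARK. An example from [2] illustrates the test. State 2 is absorbing and earns nothing. In state 1, rule $f$ earns $2$ and moves to state 2, while rule $g$ earns $1$ and moves there with probability $\tfrac12$. Here $d(f)=1$, $q(\rho)=\rho+\rho^2$ and $w(\rho)=(2\rho,0)^{\top}$. The first rows of $T(g,f)$ and $\Psi_1(g,f)$ are both $(0,0,-1)$. Thus $f^\infty$ is optimal, and the cutoff $d(f)$ cannot be lowered in general.

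In [8] the $y_n(f)$ are specified by closed formulas. None of the arguments above needs these, but we derive them to confirm that the coefficients are the same. The norm below is the largest absolute row sum.

THEOREM 4. *Let $f\in F$ and $P=P(f)$. The averages $M_N=N^{-1}\sum_{i<N}P^i$ have a limit $P^*$, and $I-P+P^*$ is invertible. With $H=(I-P+P^*)^{-1}-P^*$,*

$$y_{-1}(f)=P^*r(f),\qquad y_n(f)=(-1)^nH^{n+1}r(f)\quad(n\ge0).$$

*The expansions (3) hold whenever $\rho>0$ and $\rho\|H\|<1$.*

PROOF. Write $Q=P-I$. With $P$ fixed, (3) holds for every reward vector and is linear in it, so $y_n(f)=C_nr(f)$ for matrices $C_n$ depending only on $P$. The equation $\Psi(f,f)=0$ becomes

$$QC_{-1}=0,\qquad C_{-1}=I+QC_0,\qquad C_{n-1}=QC_n\quad(n\ge1).$$

We have $M_NC_{-1}=C_{-1}$ and $M_NQ=(P^N-I)/N\to0$. Multiplying the middle equation by $M_N$ therefore shows that $M_N\to C_{-1}$. Hence $P^*=C_{-1}$, $P^*P^*=P^*$ and $P^*Q=0$. It follows that $P^*C_n=P^*QC_{n+1}=0$ for $n\ge0$. Consequently

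$$(P^*-Q)(C_0+P^*)=I,\qquad (P^*-Q)C_n=-C_{n-1}\quad(n\ge1).$$

The first equation gives the invertibility and $C_0=H$. The second gives $C_n=-(H+P^*)C_{n-1}=-HC_{n-1}$.

Finally, if $\rho>0$ and $\rho\|H\|<1$, the first series in (3) converges absolutely to some $u$. By (4), $\Delta_\rho(g,u)=\sum_n\rho^n\psi_n(g,f)$ for every $g$. This vanishes for $g=f$, so $u=v_\rho(f^\infty)$ by Lemma 1.

We close with the sources of the ideas used here. Rationality of the return underlies Blackwell's nonconstructive proof [2], and comparing policies by polynomials goes back at least to Smallwood [11]. In [1] the vector $\Delta_\rho(g,v_\rho(f^\infty))$ is multiplied by the characteristic polynomial of $Q(f)$, and the product is analyzed through cofactors in order to bound the interest rate below which the optimal policies no longer change. Using that polynomial in place of $q$ would turn the rows of $T$ into essentially their polynomials.

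Solving a linear system from a dependence among $r,Qr,Q^2r,\dots$ is the classical device of Krylov; see, for example, Wiedemann [13]. Dependences among iterates also serve in Lemma 4 of [8] to truncate a series already constructed, and in Feinberg and He [3] to decide whether two policies have identical returns. That the cutoff $S$ can be reduced is known [7], [12]. The contribution of this note is to make the dependence the starting point, so that the single recursion (1) evaluates the policy, supplies the test, and bounds its length.
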